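# Almost polynomial non-degeneracy of randomly perturbed minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for minimizing the maximum of $m$ smooth functions of $n$ variables converge fast near a non-degenerate solution. Such solutions are generic, but genericity does not say how near one must be. We add to each function an independent affine function whose coefficients are Gaussian with standard deviation $\sigma$, and study the global minimizer on the ball of radius 2. The gradients and Hessians of the original functions, and the Lipschitz constants of the Hessians, are assumed bounded by $L$. We prove that, except with probability $\delta$, a minimizer lying in the unit ball is non-degenerate with all margins at least $(nmL/\sigma\delta)^{-O(\log\log n)}$. Neither convexity nor a constraint qualification is assumed. The bound is polynomial if the functions are convex or $m$ is fixed. It gives an explicit accuracy at which a switch to Newton's method succeeds, and it extends to inequality constrained nonlinear programming.

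*Key words:* Minimax, Non-degeneracy, Smoothed Analysis, Active Set Identification, Newton's Method.

## 1. Introduction

The subject of this paper is the conditioning of the problem of minimizing

$$F(x)=\max_{1\le j\le m}f_j(x),\qquad x\in\mathbb R^n, \tag{1}$$

where the $f_j$ are smooth but need not be convex.

Hald and Madsen [8] solve (1) in two stages. The first uses linear programming steps to approach a solution $x^*$ and to guess its active set $S=\{j: f_j(x^*)=F(x^*)\}$. The second applies an approximate Newton iteration to

$$\sum_{j\in S}\lambda_jf_j'(x)=0,\qquad \sum_{j\in S}\lambda_j=1,\qquad f_j(x)=f_{j_0}(x)\quad(j\in S), \tag{2}$$

where $j_0\in S$ is fixed. They prove fast final convergence when the limit is non-degenerate, that is, when the active gradients are affinely independent and the multipliers are positive. They also need the Jacobian of (2) to be regular, and certain tolerances to be small enough. Recent identification results rest on similar hypotheses [10], and in structured problems an active manifold may fail to exist [14].

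The usual justification is that such hypotheses hold for almost every perturbation of the data; see Spingarn and Rockafellar [13], and also [6]. This does not tell us how small the tolerances must be, or how accurate the first stage must be. If a typical solution were exponentially close to degenerate, the fast stage might never be observed.

Quantitative answers are known for linear problems. Spielman and Teng [11] bound the accuracy needed to identify the optimal basis of a Gaussian-perturbed linear program, and Beier and Vöcking [1] obtain polynomial margins for perturbed 0–1 programs. These are the closest predecessors of our result. Cortild and Cartis [3] study smoothed iteration counts for convex and gradient-dominated functions.

For general nonconvex problems there are quantitative versions of Sard's theorem [15] and, for polynomial data, volume bounds for neighbourhoods of the ill-posed set [2]. These treat all critical points together, and there may be exponentially many. The margins they give are accordingly exponentially small in $n$. We know of no better published bound in this generality.

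We prove an almost polynomial bound for the global minimizer on a prescribed ball. Each $f_j$ receives an independent Gaussian affine perturbation of size $\sigma$, and $L$ bounds the smoothness constants. Except with probability $\delta$, the minimizer either lies outside the concentric ball of half the radius, or each of the following is at least $(nmL/\sigma\delta)^{-O(\log\log n)}$:

- the constant of quadratic growth;
- the multipliers of the active functions;
- the margin of affine independence of the active gradients;
- the gap between the active and the inactive functions.

This is Theorem 1. In the exponent, $n$ may be replaced by $m$ or by the number of nonconvex directions.

The main difficulty is affine independence. Suppose that the matrix of gradient differences has $T$ very small singular values. We move the data so that these values grow while the minimizer stays in place. The move expands volume in $T^2$ directions, which would make the event very improbable if the move were injective. It need not be injective, because the point may cease to be the global minimizer.

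We show that the number of minimizers which can be brought together in this way is exponential only in the number $E$ of singular values that are small on a somewhat coarser scale. So $T^2$ is unlikely to reach $E$. Each polynomial refinement of the scale therefore replaces $E$ by less than $\sqrt E$, and after $O(\log\log n)$ refinements no small singular value remains.

## 2. Details of the model

### 2.1. The perturbed problem

Norms are Euclidean for vectors and spectral for matrices. Let $X=\{x:\|x\|\le2\}$. Let $\varphi_1,\dots,\varphi_m$ be twice continuously differentiable near $X$, with

$$\|\varphi_j'(x)\|\le L,\qquad \|\varphi_j''(x)\|\le L,\qquad \|\varphi_j''(x)-\varphi_j''(y)\|\le L\|x-y\|\qquad(x,y\in X), \tag{3}$$

where $L\ge1$. We minimize (1) on $X$, with

$$f_j(x)=\varphi_j(x)+a_j+b_j^Tx. \tag{4}$$

The $m(n+1)$ components of the *data* $p=(a_j,b_j)_{j\le m}$ are independent $N(0,\sigma^2)$ variables, $0<\sigma\le1$. Their joint density is denoted by $\gamma$. We fix $0<\delta\le\frac12$ and put

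$$\Theta=\frac{nmL}{\sigma\delta}.$$

Let $\Pi$ be an orthogonal projection such that every $\varphi_j(x)+\frac L2\|\Pi x\|^2$ is convex on $X$, and let $k$ be its rank. This is no restriction, since $\Pi=I$, $k=n$ is always possible. For convex functions we may take $k=0$.

### 2.2. A measure of non-degeneracy

Let $x^*$ be a minimizer in the interior of $X$, with active set $S$. Then (2) has a solution with $x=x^*$ and $\lambda\ge0$. We call $x^*$ *$\kappa$-non-degenerate* if

- **(N1)** $F(x)\ge F(x^*)+\kappa\|x-x^*\|^2$ for all $x\in X$;
- **(N2)** $\lambda_j\ge\kappa$ for $j\in S$;
- **(N3)** $\|\sum_{j\in S}\nu_jf_j'(x^*)\|\ge\kappa\|\nu\|$ whenever $\nu\in\mathbb R^S$ and $\sum\nu_j=0$;
- **(N4)** $f_j(x^*)\le F(x^*)-\kappa$ for $j\notin S$.

By (N2) and (N3), if one active function is omitted, the convex hull of the other active gradients is at distance at least $\kappa^2$ from zero. Thus every active function is strongly active in the sense of [8], with a margin.

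### 2.3. Notation

Consider a stationary point $x$ with active set $S$ and multipliers $\lambda$, extended by zero outside $S$. Put $j_0=\min S$ and

$$g_j=F(x)-f_j(x),\qquad D_j=f_j'(x)-f_{j_0}'(x),\qquad H=\sum_j\lambda_j\varphi_j''(x).$$

We call the $g_j$ the *gaps*. Let $D$ be the matrix with rows $D_j^T$, $j\ne j_0$. For $N\supseteq S$, let $D_N$ consist of the rows with $j\in N\setminus\{j_0\}$. It has $\min\{|N|-1,n\}$ singular values, denoted by $s_i(D_N)$.

Let $Z=\ker D_S$, and let $H_Z$ be the restriction of the quadratic form $H$ to $Z$. After elimination of $\lambda_{j_0}$, the Jacobian of (2) is

$$K=\begin{pmatrix}H&D_S^T\\ D_S&0\end{pmatrix}.$$

Empty matrices are allowed, and empty determinants equal 1.

## 3. Non-degeneracy properties

### 3.1. Growth and multipliers

Conditions (N1) and (N2) hold with polynomial margins. The argument for (N1) is the contact set argument of Alexandrov and Jensen; cf. [4, Lemma A.3].

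**Proposition 1.** *There is an absolute constant $C_0$ such that $P=\Theta^{C_0}\ge\max\{\Theta,1000\}$ and the following holds outside an event of probability $\delta/2$. If $F$ has a minimizer $x^*$ on $X$ with $\|x^*\|\le1$, then*

(i) *$\|p\|\le P$, and $\|f_j'\|\le P$ on $X$ for all $j$;*

(ii) *$F(x)\ge F(x^*)+\|x-x^*\|^2/P$ on $X$;*

(iii) *$D_S$ has full row rank, and $\lambda_j\ge1/P$ for $j\in S$.*

**Proof.** Put $M=(8m(n+1)/\delta)^{1/2}$. By Markov's inequality, $\|p\|\le M$ except with probability $\delta/8$. This gives (i).

Write $b_j=c+b_j^0$, where $c$ is the mean of the $b_j$. Then $c$ is independent of $(a,b^0)$ and has the $N(0,\tau^2I)$ density $\gamma_0$, with $\tau^2=\sigma^2/m$.

*Rank.* Fix $b^0$ and $S$, and put $\psi_j(x)=\varphi_j(x)+x^Tb_j^0$. For $\sum_{S}\lambda_j=1$, map $(x,\lambda,v)$ to $(c,(a_j)_{j\in S})$ by

$$c=-\sum_{j\in S}\lambda_j\psi_j'(x),\qquad a_j=v-\psi_j(x)-c^Tx.$$

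This is a $C^1$ map between spaces of equal dimension. An affine dependence among the $\psi_j'(x)$, $j\in S$, gives a null vector of its derivative. By Sard's theorem, almost surely $D_S$ has full row rank at every interior stationary point.

*Growth.* From now on fix $(a,b^0)$, so that $F(x)=G(x)+c^Tx$ with $G$ fixed. Put $\mu=\delta\tau/(64n)$. Let $\mathcal C$ be the closed set of those $c$ for which some $x(c)\in X$ satisfies

$$F(x)\ge F(x(c))+\tfrac\mu2\|x-x(c)\|^2\qquad(x\in X).$$

Adding two such inequalities gives

$$(c-\bar c)^T(x(\bar c)-x(c))\ge\mu\|x(c)-x(\bar c)\|^2.$$

Hence $x(c)$ is $1/\mu$-Lipschitz on $\mathcal C$, and $R(c)=c+\mu x(c)$ is 1-Lipschitz.

The map $R$ is onto $\mathbb R^n$. Indeed, given $w$, let $y$ minimize $G(x)+w^Tx-\frac\mu2\|x\|^2$ on $X$. Then $c=w-\mu y$ lies in $\mathcal C$ and $x(c)=y$.

Since a 1-Lipschitz map does not increase volume,

$$1\le\int_{\mathcal C}\gamma_0(R(c))\,dc\le\int_{\mathcal C}\gamma_0(c)e^{2\mu\|c\|/\tau^2}dc\le\Pr(\mathcal C)+\mathbb E\,e^{2\mu\|c\|/\tau^2}-1.$$

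A standard normal variable $\xi$ satisfies $\mathbb E e^{t|\xi|}\le1+2t$ for $0\le t\le1$. Using $\|c\|\le\|c\|_1$, the last expectation is at most $(1+4\mu/\tau)^n\le1+\delta/8$. Thus $\Pr(\mathcal C)\ge1-\delta/8$, which gives (ii).

*Multipliers.* Fix an index $i$ and a number $\alpha>0$. Let $B$ be the set of $c\in\mathcal C$ for which $\|p\|\le M$, $\|x(c)\|\le1$, $D_S$ has full row rank, $i\in S$ and $\lambda_i\le\alpha$. For $c\in B$ put

$$R_t(c)=c-tf_i'(x(c))=(1-t)c-t\psi_i'(x(c)).$$

With $x^*=x(c)$ we have

$$f_i'(x^*)^T(x-x^*)\le F(x)-F(x^*)+\tfrac L2\|x-x^*\|^2.$$

So for $0\le t\le\mu/(4nL)$, the point $x^*$ is still the unique minimizer when $c$ is replaced by $R_t(c)$. Its active set is unchanged, and its unique multiplier vector is $(1-t)\lambda+te_i$. The $i$th multiplier now lies in $[t,t+\alpha]$. Hence the sets $R_t(B)$, for $t=0,2\alpha,4\alpha,\dots$ in this range, are disjoint.

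Furthermore $\|R_t(c)-R_t(\bar c)\|\ge(1-2tL/\mu)\|c-\bar c\|$, so $R_t$ reduces volumes by at most a factor 2. Also $\|c\|\le M$ and $\|R_t(c)-c\|\le t(L+M)$. We can therefore choose $t_0\le\mu/(4nL)$, equal to a fixed negative power of $\Theta$, such that $\gamma_0(R_t(c))\ge\frac12\gamma_0(c)$ for $t\le t_0$.

It follows that $\Pr(R_t(B))\ge\frac14\Pr(B)$ for $t\le t_0$, and so $\Pr(B)\le8\alpha/t_0$. Take $\alpha=\delta t_0/(32m)$ and sum over $i$. This excludes a further event of probability at most $\delta/4$, and completes the proof.

We call $p$ *regular* if $F$ has a minimizer with $\|x^*\|\le1$ and (i)–(iii) hold. The number $P$ is now fixed. We shall use without comment that $n,m,L,1/\sigma$ and $1/\delta$ are at most $P$. The formula for the Gaussian density gives

$$\gamma(\tilde p)\ge\tfrac12\gamma(p)\qquad\text{if }\|p\|\le P\text{ and }\|\tilde p-p\|\le P^{-4}. \tag{5}$$

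For regular $p$ we also have

$$u^THu\ge2\|u\|^2/P\qquad(u\in Z). \tag{6}$$

To see this, use the implicit function theorem to find a curve through $x^*$, with tangent $u$, along which the active functions remain equal. On this curve $F=\sum\lambda_jf_j$, and (6) follows from (ii).

**Lemma 1.** *Let $x$ be a stationary point for some data, with $\|x\|\le1$ and $\lambda_j\ge1/P$ for $j\in S$. Suppose that $H_Z\succeq I/P$, and that $D_S$ has full row rank and singular values at least $\theta/2$, where $0<\theta\le1$. Then*

$$d^THd\ge\|d\|^2/(2P)\qquad\text{if }\operatorname{dist}(d,Z)\le P^{-3}\|d\|, \tag{7}$$

$$\max_{j\in S}f_j(x+d)\ge F(x)+\|d\|^2/P^2\qquad\text{if }\|d\|\le\theta P^{-6}. \tag{8}$$

**Proof.** Let $d$ be as in (7), and let $u$ be its projection on $Z$. Then $u^THu\ge(1-P^{-6})\|d\|^2/P$ and $|d^THd-u^THu|\le2LP^{-3}\|d\|^2$. This gives (7).

Now let $\|d\|\le\theta P^{-6}$, and put $\ell=\sum\lambda_jf_j$. Then $\ell\le\max_Sf_j$, $\ell(x)=F(x)$ and $\ell'(x)=0$. If (7) applies, then

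$$\ell(x+d)-F(x)\ge\|d\|^2/(4P)-L\|d\|^3/6\ge\|d\|^2/P^2.$$

Otherwise $\|D_Sd\|\ge\theta\|d\|/(2P^3)$. Then two of the functions with indices in $S$ differ at $x+d$ by at least $\theta\|d\|/(2P^3\sqrt m)-L\|d\|^2$. The smaller one has weight at least $1/P$ in $\ell$. Hence

$$\max_Sf_j(x+d)-F(x)\ge\frac{\theta\|d\|}{2P^4\sqrt m}-\Big(\frac LP+\frac L2\Big)\|d\|^2\ge\|d\|^2.$$

This proves Lemma 1.

### 3.2. Moving the data

We use the solution itself as a coordinate on the space of data. Such changes of variables underlie the Kac–Rice formula, and are used for linear programs in [12].

Fix $S$. A *state* is a vector

$$\omega=\big(x,\ (\lambda_j)_{j\in S\setminus\{j_0\}},\ v,\ D,\ (g_j)_{j\notin S}\big)\in\mathbb R^{m(n+1)},\qquad\|x\|<2.$$

We complete it by $\sum_S\lambda_j=1$, $D_{j_0}=0$, and $g_j=0$ for $j\in S$. There is exactly one data vector $p=\pi(\omega)$ for which

$$f_j(x)=v-g_j,\qquad f_j'(x)=D_j-\sum_{i\in S}\lambda_iD_i\qquad(j=1,\dots,m). \tag{9}$$

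A regular $p$ is the image under $\pi$ of the state of its minimizer, with $v=F(x^*)$.

**Lemma 2.** *The map $\pi$ is $C^1$, and $|\det\pi'|=|\det K|$. If $D_S$ has full row rank, then*

$$|\det K|=\det(D_SD_S^T)\,|\det H_Z|. \tag{10}$$

**Proof.** Smoothness follows from (4) and (9). Put $\epsilon_j=da_j+x^Tdb_j$. Differentiation of (9) gives

$$\begin{aligned}
\textstyle\sum_j\lambda_j\,db_j&=-H\,dx-D_S^T\,d\lambda,\\
\epsilon_j-\epsilon_{j_0}&=-D_j^Tdx-dg_j&&(j\ne j_0),\\
\epsilon_{j_0}&=-f_{j_0}'(x)^Tdx+dv,\\
db_j-db_{j_0}&=-(\varphi_j''-\varphi_{j_0}'')\,dx+dD_j&&(j\ne j_0).
\end{aligned}$$

The left sides arise from $(da,db)$ by a linear map of determinant $\pm1$. The right sides form a block triangular system. Its diagonal blocks are $-K$, for $(dx,d\lambda)$, and identity matrices up to sign. This proves the first formula. Formula (10) follows by writing $K$ in orthonormal bases of $Z^\perp$ and $Z$.

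For regular $p$ and $0<h\le1$, define the *defect at scale $h$* by

$$e(p,h)=\max\big\{\,\#\{i:s_i(D_N)\le h\}\ :\ S\subseteq N\subseteq\{j:g_j\le h^2\}\big\}, \tag{11}$$

where all quantities are taken at the minimizer.

Fix $h\in(0,1]$ and an integer $E\ge1$, and put

$$T=\lceil\sqrt E\,\rceil,\qquad\theta=hP^{-14},\qquad\eta=\theta P^{-4},\qquad h_1=\eta P^{-23}=hP^{-41}.$$

We shall bound the probability of

$$A=\{p\text{ regular}:\ \min\{k,e(p,h)\}\le E,\ \ e(p,h_1)\ge T\}. \tag{12}$$

For $p\in A$, let $N$ be the first set, in some fixed order, that attains the maximum defining $e(p,h_1)$. Consider the following function of an $(m-1)\times n$ matrix:

$$\Gamma(D)=\theta\sum_is_i(D_S)+\eta\sum_i\big(h_1^2+s_i(D_N)^2\big)^{1/2}.$$

We use the fact that $W\mapsto\sum_i\chi(s_i(W))$ is convex whenever $\chi:\mathbb R\to(-\infty,\infty]$ is even, convex and lower semicontinuous [9]. Thus $\Gamma$ is convex. It is smooth where $D_S$ has full row rank. The gradients of its two sums are

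$$(D_SD_S^T)^{-1/2}D_S\qquad\text{and}\qquad D_N(h_1^2I+D_N^TD_N)^{-1/2},$$

padded with zero rows. Both have norm at most 1.

Let $\omega$ be the state of the minimizer $x$ for $p$. The *moved state* $\tilde\omega=\Psi_{S,N}(\omega)$ is defined by

$$\tilde D=D+\nabla\Gamma(D),\qquad\tilde g_j=m\,g_j\quad(j\in N\setminus S), \tag{13}$$

with all other coordinates unchanged. The *moved data* are $\tilde p=\pi(\tilde\omega)$. A tilde marks quantities belonging to $\tilde p$. The point $x$ is stationary for $\tilde p$, with the same $S$, $\lambda$, $H$ and objective value.

**Lemma 3.** *Let $p\in A$, and put $r=5P\theta$.*

(i) *$\|\tilde f_j'-f_j'\|\le4\theta$ for all $j$, and $\gamma(\tilde p)\ge\frac12\gamma(p)$.*

(ii) *If $y\in X$ and $\tilde F(y)\le\tilde F(x)$, then $\|y-x\|\le r$.*

(iii) *The hypotheses of Lemma 1 hold at $x$ for $\tilde p$, and $|\det\tilde K|\ge\frac12|\det K|$.*

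(iv) *The map $\Psi_{S,N}$ is injective on the states for which $D_S$ has full row rank. Its Jacobian determinant at $\omega$ is at least $m^{|N\setminus S|}(\eta/12h_1)^{T^2}$.*

**Proof.** We have $\|\tilde D-D\|\le2\theta$. By (9),

$$\tilde f_j(y)-f_j(y)=g_j-\tilde g_j+w_j^T(y-x),\qquad\|w_j\|\le4\theta,$$

and $0\le\tilde g_j-g_j\le mh_1^2\le\theta^2$. Hence $\|\tilde p-p\|\le P\theta$, and (i) follows from (5). Also

$$\tilde F(y)\ge\tilde F(x)+\|y-x\|^2/P-4\theta\|y-x\|-\theta^2,$$

which gives (ii).

The matrix $D_S+\theta(D_SD_S^T)^{-1/2}D_S$ has kernel $Z$ and singular values $s_i(D_S)+\theta$. It differs from $\tilde D_S$ by at most $\eta$ in norm. Therefore

$$s_i(\tilde D_S)\ge s_i(D_S)+\theta/2, \tag{14}$$

and each unit vector $u\in\tilde Z$ is within $\eta/\theta=P^{-4}$ of $Z$. Let $Q:\tilde Z\to Z$ be the orthogonal projection. Then $\|Qu\|^2\ge1-P^{-8}$, so $(Qu)^TH(Qu)\ge1/P$ by (6). Consequently

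$$u^THu\ge(Qu)^TH(Qu)-2LP^{-4}\ge(1-2P^{-2})(Qu)^TH(Qu).$$

Using (6) again, we obtain $H_{\tilde Z}\succeq I/P$ and

$$\det H_{\tilde Z}\ge(1-2P^{-2})^n(1-P^{-8})^n\det H_Z\ge\tfrac12\det H_Z.$$

Together with (10) and (14), this proves (iii).

Injectivity in (iv) follows from the monotonicity of $\nabla\Gamma$. The Jacobian determinant is $m^{|N\setminus S|}\det(I+\Gamma'')$, and $\Gamma''\succeq0$.

Choose $T$ singular values of $D_N$ that are at most $h_1$. Let $\Sigma$ be their diagonal matrix, and let $U,V$ contain the corresponding left and right singular vectors. If $W$ is a $T\times T$ matrix, adding $UWV^T$ to $D_N$ replaces these singular values by those of $\Sigma+W$ and leaves the others unchanged.

The function $(h_1^2+t^2)^{1/2}-t^2/(24h_1)$ is even and convex on $[-2h_1,2h_1]$. Extend it by $+\infty$ and apply the fact quoted from [9]. This shows that the quadratic form $\Gamma''$ is at least $\eta/(12h_1)$, relative to the Frobenius norm, on the $T^2$-dimensional space of directions $UWV^T$. Hence at least $T^2$ eigenvalues of $\Gamma''$ are that large. This proves (iv), and Lemma 3.

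### 3.3. Counting minimizers

Different members of $A$ may have the same moved data. For given $\tilde p$, let $Y(\tilde p)$ be the set of minimizers of all those $p\in A$ that are moved to $\tilde p$. The exponent in the following bound does not involve the dimension.

**Lemma 4.** *For every $\tilde p$ we have $|Y(\tilde p)|\le P^{19E}$.*

**Proof.** Write $Y=Y(\tilde p)$ and $\rho=\theta P^{-6}$, and suppose that $Y$ is not empty. Each $y\in Y$ is stationary for $\tilde p$. Denote its active set by $S(y)$ and its multipliers by $\lambda(y)$, and put $\ell_y=\sum\lambda_j(y)\tilde f_j$. Then

$$\ell_y\le\tilde F,\qquad\ell_y(y)=\tilde F(y),\qquad\ell_y'(y)=0. \tag{15}$$

Distinct points $x,y\in Y$ satisfy

$$\rho<\|x-y\|\le r=5P^7\rho. \tag{16}$$

The upper bound is Lemma 3(ii), applied at the point with the larger value of $\tilde F$. The lower bound follows by applying (8) at both points. We shall use that a ball of radius $R$ in dimension at most $E$ contains at most $(1+2R/\varepsilon)^E$ points at mutual distances at least $\varepsilon$.

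Suppose first that $k\le E$. For $x\in Y$, the function $z\mapsto\tilde F(z)-\tilde F(x)+\frac L2\|\Pi(z-x)\|^2$ is convex and vanishes at $x$. By (8) it is at least $\rho^2/P^2$ when $\|z-x\|=\rho$, and hence at every other $y\in Y$. Adding the inequality with $x$ and $y$ interchanged gives $L\|\Pi(x-y)\|^2\ge2\rho^2/P^2$. So the points $\Pi y$ are at least $\rho P^{-2}$ apart, and $|Y|\le P^{10E}$.

Now let $k>E$. Fix $p\in A$ that is moved to $\tilde p$, and let $x_0$ be its minimizer. Quantities without a tilde refer to this $p$ and to $x_0$. By (12), $e(p,h)\le E$. Put

$$N'=\bigcup_{y\in Y}S(y).$$

For $x,y\in Y$, (15) gives $\ell_y(x)\ge\tilde F(y)-Lr^2/2$. Hence $|\tilde F(x)-\tilde F(y)|\le Lr^2/2$, and

$$\sum_j\lambda_j(y)\big(\tilde F(x)-\tilde f_j(x)\big)=\tilde F(x)-\ell_y(x)\le Lr^2.$$

The nonzero multipliers are at least $1/P$, so

$$0\le\tilde F(x)-\tilde f_j(x)\le P^2r^2\qquad(x\in Y,\ j\in N'). \tag{17}$$

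The move does not decrease the gaps at $x_0$, and $P^2r^2\le h^2$. Thus $N'$ is admissible in (11), and $D_{N'}$ has at most $E$ singular values that are at most $h$. There are two cases, according to the shape of this matrix.

*Case 1: $|N'|-1\ge n$.* For $j\in N'$, expand $\tilde f_j-\tilde f_{j_0}$ about $x_0$. By (17), for $y\in Y$,

$$|D_j^T(y-x_0)|\le2P^2r^2+Lr^2+2\theta r\le3P^2r^2.$$

Hence $\|D_{N'}(y-x_0)\|\le P^3r^2$. So $y-x_0$ is within $P^3r^2/h\le\rho/4$ of the span of the right singular vectors with singular values at most $h$. This span has dimension at most $E$. The projections of the points on it are at least $\rho/2$ apart, and therefore $|Y|\le P^{8E}$.

*Case 2: $|N'|-1<n$.* By Lemma 3(i) and (16),

$$\|f_j'(x_0)-\tilde f_j'(y)\|\le Lr+4\theta\le2Pr\qquad(y\in Y). \tag{18}$$

For a vector $\nu\in\mathbb R^{N'}$ with zero sum, let $\hat\nu$ be obtained by deleting the component $j_0$. Then

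$$\sum_j\nu_jf_j'(x_0)=D_{N'}^T\hat\nu,\qquad\|\hat\nu\|\le\|\nu\|\le\sqrt m\,\|\hat\nu\|. \tag{19}$$

Take $\nu=\lambda(y)-\lambda(x_0)$. Stationarity and (18) give $\|D_{N'}^T\hat\nu\|\le2Pr$. Hence $\hat\nu$ is within $2Pr/h\le P^{-11}$ of a fixed subspace of dimension at most $E$.

Cover the ball of radius 2 in this subspace by at most $P^{7E}$ balls of radius $P^{-6}$. This divides $Y$ into at most $P^{7E}$ classes, such that

$$\|\lambda(y)-\lambda(z)\|_1\le P^{-4} \tag{20}$$

for $y,z$ in the same class. Since multipliers are either zero or at least $1/P$, all members of a class have the same active set.

It remains to bound the size of one class. Let $S'$ be its active set and $y_0$ one of its members. Let $J$ and $H_0$ be the matrices $D_{S'}$ and $H$ formed at $y_0$ for the data $\tilde p$. Put $Z_0=\ker J$. Let $U_0\perp Z_0$ be spanned by the right singular vectors of $J$ with singular values in $(0,h/P]$.

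We have $\dim U_0\le E$. Otherwise the corresponding left singular vectors would give an $(E+1)$-dimensional space of vectors $\nu$, supported on $S'$ and with zero sum, such that $\|\sum\nu_j\tilde f_j'(y_0)\|\le(h/P)\|\nu\|$. By (18) and (19), these would satisfy

$$\|D_{N'}^T\hat\nu\|\le(h/P+2Pr\sqrt m)\sqrt m\,\|\hat\nu\|\le h\|\hat\nu\|.$$

This contradicts the bound on the number of small singular values of $D_{N'}$.

Let $y\ne z$ belong to the class, and put $d=z-y$. The difference of two functions $\tilde f_j$ with indices in $S'$ vanishes at both points. By Rolle's theorem, $\|Jd\|\le2Lr\sqrt m\,\|d\|$. So the component of $d$ orthogonal to $Z_0+U_0$ has norm at most $P^{-9}\|d\|$.

Suppose that the component of $d$ in $U_0$ had norm at most $P^{-4}\|d\|$. Then (7) would give $d^TH_0d\ge\|d\|^2/(2P)$. On the segment from $y$ to $z$, the Hessians of $\ell_y$ and $\ell_z$ differ from $H_0$ by at most $LP^{-4}+Lr\le2P^{-3}$, by (3) and (20). Both functions would thus be strictly convex on the segment. By (15) we would have both $\tilde F(z)>\tilde F(y)$ and $\tilde F(y)>\tilde F(z)$, which is impossible.

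Hence the projections on $U_0$ of the members of the class are at least $P^{-4}\rho$ apart. The class therefore has at most $P^{12E}$ members, and $|Y|\le P^{19E}$. This proves Lemma 4.

### 3.4. The main result

**Proposition 2.** *For every $h\in(0,1]$ and every integer $E\ge1$, the set $A$ in (12) has probability at most $P^{-3}$.*

**Proof.** Partition $A$ into Borel sets $A_{S,N}$ according to the active set and the chosen set $N$. Let $\Omega_{S,N}$ be the corresponding set of states. The map $\pi$ is a bijection from $\Omega_{S,N}$ to $A_{S,N}$.

By Lemma 2 and the area formula [7], every Borel set $\Omega$ of states satisfies

$$\int_\Omega\gamma(\pi(\omega))\,|\det K|\,d\omega=\int\gamma(p)\,\#\{\omega\in\Omega:\pi(\omega)=p\}\,dp. \tag{21}$$

For $\Omega=\Omega_{S,N}$ this equals $\Pr(A_{S,N})$. For $\Omega=\Psi_{S,N}(\Omega_{S,N})$, Lemma 3 shows that the left side is at least

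$$\tfrac14\,m^{|N\setminus S|}(\eta/12h_1)^{T^2}\Pr(A_{S,N}).$$

A moved state is determined by its data $\tilde p$ and its point $x$, because $\tilde D_S$ has full row rank. So the number counted on the right side of (21) is then at most $|Y_S(\tilde p)|$, where $Y_S(\tilde p)$ consists of the points of $Y(\tilde p)$ with active set $S$. Therefore

$$\Pr(A_{S,N})\le4\,m^{-|N\setminus S|}(12P^{-23})^{T^2}\int\gamma(\tilde p)\,|Y_S(\tilde p)|\,d\tilde p.$$

For fixed $S$ we have $\sum_Nm^{-|N\setminus S|}\le(1+1/m)^m<3$. Sum over $N$ and then over $S$. By Lemma 4 and $E\le T^2$,

$$\Pr(A)\le12\,(12P^{-23})^{T^2}P^{19E}\le12\,(12P^{-4})^{T^2}\le P^{-3}.$$

This proves Proposition 2.

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Section 2.1, put*

$$\kappa=\Big(\frac{nmL}{\sigma\delta}\Big)^{-C\log\log(16+\min\{k,m\})}. \tag{22}$$

*With probability at least $1-\delta$, every global minimizer $x^*$ of $F$ on $X$ with $\|x^*\|\le1$ is $\kappa$-non-degenerate.*

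**Proof.** Put

$$E_0=\max\{1,\min\{k,m\}\},\qquad E_{i+1}=\lceil\sqrt{E_i}\,\rceil-1,$$

and let $q$ be the first index with $E_q=0$. Since $E_{i+1}<\sqrt{E_i}$, we have $q\le2+\log_2\log_2(E_0+1)$.

Every regular $p$ satisfies $\min\{k,e(p,1)\}\le E_0$. Apply Proposition 2 with $h=P^{-41i}$ and $E=E_i$, for $i=0,\dots,q-1$. Outside an event of probability $qP^{-3}$, every regular $p$ then satisfies $e(p,P^{-41i})\le E_i$ for $i=1,\dots,q$. In particular,

$$e(p,h_*)=0,\qquad h_*=P^{-41q}. \tag{23}$$

Taking $N=S$ in (11), all singular values of $D_S$ exceed $h_*$. As in (19), this gives (N3) with margin $h_*/\sqrt m$. Conditions (N1) and (N2) hold with margin $1/P$.

For (N4), put $t_*=h_*^2P^{-13}$ and $\kappa_*=t_*P^{-3}$. Let $B_j$ be the set of regular $p$ that satisfy (23) and $0<g_j\le\kappa_*$. Take $p\in B_j$ and decrease $a_j$ by $t$, where $0\le t<t_*$.

The point $x^*$ remains the unique minimizer. Within distance $h_*P^{-6}$ of $x^*$, this follows from (6) and Lemma 1 with $\theta=h_*$, since $j\notin S$. At larger distances, $F$ exceeded $F(x^*)$ by at least $t_*$ before the change.

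The new gap of $f_j$ lies in $(t,t+\kappa_*]$. So the translates of $B_j$ with $t=0,\kappa_*,2\kappa_*,\dots$ below $t_*$ are disjoint. There are at least $P^3$ of them, and each has probability at least $\frac12\Pr(B_j)$ by (5). Hence $\Pr(B_j)\le2P^{-3}$.

Including the event of Proposition 1, we have excluded a total probability of at most

$$\delta/2+qP^{-3}+2mP^{-3}\le\delta.$$

In the remaining cases, if a minimizer lies in the unit ball, then $p$ is regular and (N1)–(N4) hold with margin $\kappa_*=P^{-82q-16}$. This is at least (22) for a suitable $C$, and the theorem is proved.

The bound (22) is polynomial whenever $\min\{k,m\}$ is bounded. This includes all convex problems, and all problems with a fixed number of functions.

The condition $\|x^*\|\le1$ serves only to keep the solution away from the boundary of $X$. For instance, suppose that the unperturbed objective exceeds its minimum by at least $\Delta>0$ on $1\le\|x\|\le2$. Then the condition holds as soon as $|a_j|+2\|b_j\|<\Delta/2$ for all $j$.

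## 4. Applications

### 4.1. The switch to Newton's method

The next theorem gives an active set tolerance and a first-stage accuracy that suffice for a successful switch. Neither depends on the unknown solution.

**Theorem 2.** *In the model of Section 2.1, let $\kappa$ be given by (22), with $C$ as in the proof of Theorem 1. The following holds with probability at least $1-\delta$. Suppose that $F$ has a global minimizer $x^*$ on $X$ with $\|x^*\|\le1$, and let $x_0\in X$ be any point with*

$$F(x_0)\le F(x^*)+\kappa^{25}.$$

*Then $S=\{j:F(x_0)-f_j(x_0)\le\kappa/2\}$. Let $\lambda^0$ minimize $\|\sum_S\lambda_jf_j'(x_0)\|$ subject to $\sum_S\lambda_j=1$. Newton's method for (2), started at $(x_0,\lambda^0)$, is well defined and satisfies $\|x_i-x^*\|\le2^{-2^i}$ for all $i\ge0$.*

**Proof.** By the proof of Theorem 1, we may assume that $p$ is regular, that $x^*$ is $\kappa$-non-degenerate, and that $\kappa\le1/P$.

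By (N1), $\varepsilon=\|x_0-x^*\|\le\kappa^{12}$. The gaps at $x_0$ and $x^*$ differ by at most $2\varepsilon/\kappa<\kappa/2$. So (N4) gives the assertion about $S$.

Let $\lambda$ be the exact multiplier vector. Both $\lambda$ and $\lambda^0$ have least squares residual at most $L\varepsilon$. By (N3),

$$(\kappa-\sqrt m\,L\varepsilon)\|\lambda^0-\lambda\|\le2L\varepsilon.$$

Thus the initial error in $(x,\lambda)$ is at most $5\varepsilon/\kappa^2\le\kappa^9/2$.

Next consider $K(d,\nu)=(u,w)$ with $\|(u,w)\|\le1$. The singular values of $D_S$ are at least $\kappa$, so the component of $d$ in $Z^\perp$ has norm at most $\kappa^{-1}$. Projecting the first equation on $Z$ and using (6), the component in $Z$ has norm at most $\kappa^{-3}$. The first equation then gives $\|\nu\|\le3\kappa^{-5}$. Hence $\|K^{-1}\|\le\kappa^{-6}$.

By (3), the Jacobian is $\kappa^{-3}$-Lipschitz within distance $\kappa^9$ of the solution. The standard Newton estimate [5, Theorem 5.2.1] therefore shows that an error $\varepsilon_i\le\kappa^9/2$ is followed by an error $\varepsilon_{i+1}\le\kappa^{-9}\varepsilon_i^2$. This proves the theorem.

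Thus a point whose objective value is optimal to $O(\log\Theta\,\log\log(16+n))$ binary places can be refined to any accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ Newton steps. Suppose that, for some class of perturbed problems, approximate global minimization takes time polynomial in $\Theta$ and the inverse accuracy. Under the conditions of Theorem 2, the cost of reaching the Newton stage is then $\Theta^{O(\log\log(16+n))}$, independently of $\varepsilon$. This is a continuous counterpart of the passage from pseudo-polynomial to smoothed polynomial algorithms in [1].

### 4.2. Nonlinear programming

Let $m\ge2$, and consider, with the perturbed functions (4), the problem

$$\text{minimize }f_1(x)\quad\text{subject to }f_j(x)\le0\ \ (j=2,\dots,m),\quad x\in X. \tag{24}$$

The following is a quantitative counterpart, for global solutions, of the genericity theorem in [13]. No constraint qualification is assumed.

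**Theorem 3.** *In the model of Section 2.1, let $\kappa$ be given by (22) with a sufficiently large absolute constant $C$. With probability at least $1-\delta$, every global solution $x^*$ of (24) with $\|x^*\|\le1$ has the following properties:*

(i) *$f_1(x)\ge f_1(x^*)+\kappa\|x-x^*\|^2$ for all feasible $x$;*

(ii) *Kuhn–Tucker multipliers exist, and those of the active constraints lie in $[\kappa,1/\kappa]$;*

(iii) *$\|\sum\nu_jf_j'(x^*)\|\ge\kappa\|\nu\|$ for all $\nu$ supported on the active constraints;*

(iv) *$f_j(x^*)\le-\kappa$ for the inactive constraints.*

**Proof.** We may assume that $\varphi_1(0)=0$. Let $\bar a$ be the mean of $a_2,\dots,a_m$, and put $\hat f_j=f_j-\bar a$ for $j\ge2$. The variable $\bar a$ is independent of $(f_1,\hat f_2,\dots,\hat f_m)$, and its density is at most $\sqrt m/\sigma$.

Choose $M$, a fixed power of $\Theta$, so that $|\bar a|\le M$ and $\max_X|f_1|\le M$ except with probability $\delta/2$. Let $\kappa'$ be the margin of Theorem 1 for the failure probability $\delta'=\delta\sigma/(24M\sqrt m)$.

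For real $u$, put

$$F_u=\max\{f_1+u,\hat f_2,\dots,\hat f_m\}.$$

Call $u$ *bad* if $F_u$ has a minimizer on $X$ that lies in the unit ball and is not $\kappa'$-non-degenerate. This property does not involve $\bar a$.

We have $F_u+\bar a=\max\{f_1+w,f_2,\dots,f_m\}$ with $w=u+\bar a$, and Theorem 1 applies to the right side for every fixed $w$. Integrate over $|w|\le3M$, and use independence and $\Pr(|\bar a|\le M)\ge\frac12$. This shows that the expected measure of the bad $u\in[-2M,2M]$ is at most $12M\delta'$.

Let $v(t)$ be the minimum of $f_1$ on $X$ under the constraints $\hat f_j\le t$, when they are feasible. Problem (24) is the case $t=-\bar a$. Put $u(t)=t-v(t)$. Every solution of the problem with parameter $t$ minimizes $F_{u(t)}$, with value $t$ and with the first function active. Indeed, a point with $F_{u(t)}<t$ would be feasible and have $f_1<v(t)$.

Since $v$ is nonincreasing, $|u(t)-u(t')|\ge|t-t'|$. When $\max_X|f_1|\le M$, the measure of the $t\in[-M,M]$ with $u(t)$ bad is therefore at most the measure of the bad $u\in[-2M,2M]$. So the probability that (24) is feasible and $u(-\bar a)$ is bad is at most

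$$\delta/2+12M\delta'\sqrt m/\sigma=\delta.$$

In the remaining cases, a solution $x^*$ in the unit ball satisfies (N1)–(N4) for $F_{u(-\bar a)}$, with margin $\kappa'$. Properties (i) and (iv) follow from (N1) and (N4). The Kuhn–Tucker multipliers are $\lambda_j/\lambda_1$, which gives (ii).

For (iii), put $\nu_1=0$ and $\nu'=\nu-(\sum\nu_j)\lambda$. Then $\nu'$ has zero sum, and $\sum\nu_j'f_j'(x^*)=\sum\nu_jf_j'(x^*)$. Also $\nu=\nu'-(\nu_1'/\lambda_1)\lambda$, so $\|\nu\|\le2\|\nu'\|/\kappa'$. By (N3), property (iii) holds with margin $\kappa'^2/2$. This margin is bounded below by an expression of the form (22), and the theorem is proved.

## 5. Conclusion

Under the smoothness assumption (3) and independent Gaussian affine perturbations, a global minimizer away from the boundary is, with high probability, non-degenerate with almost polynomial margins (Theorem 1). The margins are polynomial if the number of functions or of nonconvex directions is bounded. They give an explicit accuracy at which the active set is identified and Newton's method converges quadratically (Theorem 2). Margins of the same form hold for inequality constrained nonlinear programs, with no constraint qualification assumed (Theorem 3).

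We have not proved a polynomial bound in general, and we do not know whether the factor $\log\log n$ in the exponent is necessary in this model. The proof uses an independent perturbation of every gradient. It concerns the global minimizer on a ball fixed in advance, and makes no claim about other local minimizers. Nor does it bound the cost of the first stage for a general nonconvex problem.
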